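# The reach of bootstrap bumping for greedy trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Bumping fits a model to many bootstrap samples and keeps the one that best fits the original data. We ask what it can achieve for two-class greedy trees when the number of samples is unlimited and the sampling probabilities are arbitrary. For each sample size $N$ we construct a noiseless problem, solved exactly by a tree with $O(\log^4N)$ leaves, on which every deviance tree grown from any resample of size at most $N$ has prediction error at least $0.49$. For Gini trees the same holds with $O(N^{1/2}\log^4N)$ leaves, using categorical predictors.

For deviance trees the obstacle is the size of the resample. Given any data and any tree with $s\ge2$ leaves, some sufficiently large resample yields a greedy deviance tree with at most $2s-2$ leaves and no more training errors. The bound $2s-2$ is best possible for every even $s$. For forward stepwise regression without an intercept, we give data on which resamples of every size miss the best subset.

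Key words and phrases: bootstrap, classification trees, greedy search, lower bounds, reweighting

## 1 Introduction

Tibshirani & Knight (1997) proposed bumping as a way of using the bootstrap to search for a model. A convenient fitting procedure is applied to $B$ bootstrap samples, and the fits are compared on the training data. Unlike bagging (Breiman (1996)), this returns a single tree when it is given trees. Their first example is a greedy classification tree, and they also suggest adapting the sampling probabilities to speed up the search.

They note that even infinitely many bootstrap samples need not produce the best model. Their asymptotic theorem assumes that the candidates spread over a neighbourhood of it. This leaves open how good the best reachable model is, a quantity that limits every version of bumping.

Greedy trees are known to fail under particular training distributions: see Kearns & Mansour (1996), Blanc, Lange & Tan (2020) and Tan, Klusowski & Balasubramanian (2024). Reweighting can repair some failures. The "skewing" method of Page & Ray (2003), analysed by Rosell *et al.* (2005), uses it to expose interactions. Ghose & Ravindran (2020) search numerically for the training distribution that gives the best small tree.

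The closest lower bound that we know is due to Blanc, Lange, Qiao & Tan (2021). For smooth, strongly concave impurities they obtain an exponential gap in depth under every balanced product distribution. Resampling can create arbitrary dependence among the predictors and the response, so their result does not limit bumping.

In this paper we give bounds on tree size that hold for all resamples at once. Section 2 defines the candidate trees. Section 3 shows that all resamples of bounded size can fail, with a superpolynomial gap for the deviance and a nearly quadratic gap for the Gini index. Section 4 shows that with resamples of unbounded size, the deviance needs at most $2s-2$ leaves to match the training error of any tree with $s$ leaves. Section 5 shows that this is sharp for even $s$. Stepwise regression is treated in section 6, and section 7 discusses what remains open.

## 2 The candidate trees

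We have a training sample $z_i=(\mathbf x_i,y_i)$, $i=1,\dots,N$, with $y_i=\pm1$. A *split* is a function $g(\mathbf x)=\pm1$ from a given family, closed under negation. In our examples the splits are those of Breiman, Friedman, Olshen & Stone (1984), which divide the levels of one predictor into two groups.

A *resample* is a nonzero vector $w$ of nonnegative integer weights on the observations, and its *size* is $\sum w_i$. Suppose that a node has positive weight $P$ and negative weight $Q$, and put $W=P+Q$. Its impurity $I(P,Q)$ is one of

$$
P\log\frac WP+Q\log\frac WQ\quad\text{(deviance)},\qquad \frac{PQ}{W}\quad\text{(Gini)}. \tag{1}
$$

Up to a factor of two, the first is the criterion of Clark & Pregibon (1991). The second is the residual sum of squares for a 0–1 response.

The *greedy tree* divides each node with $P,Q>0$ so as to minimize the total impurity of its children, among splits that put weight on both sides. Ties are broken arbitrarily, and there is no minimum leaf size. A *candidate* is any pruned version of a greedy tree, with any labels on its leaves. Lower bounds for candidates therefore cover every rule for sampling, pruning and selection, and every $B$.

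If a split sends fractions $p$ and $q$ of the positive and negative weight to one side, its gain is

$$
\Delta(p,q)=I(P,Q)-I(pP,qQ)-I\bigl((1-p)P,(1-q)Q\bigr). \tag{2}
$$

For both criteria $\Delta$ is convex, zero when $p=q$, and positive otherwise. Hence on the region $p\ge q$ it is strictly increasing in $p$ and strictly decreasing in $q$.

## 3 Bumping with resamples of bounded size

**Theorem 1.** There is an absolute constant $c$ with the following property. Let $0<\epsilon<1/2$, $M\ge1/\epsilon$ and $L=\log M$.

(a) There is a distribution $F$ with at most $cL^4/\epsilon^3$ binary predictors on which a tree with at most $cL^4/\epsilon^3$ leaves makes no errors. For every sample from $F$ and every resample of size at most $M$, every deviance candidate has error at least $1/2-\epsilon$ under $F$.

(b) For each integer $m\ge1$ there is a distribution $F$, with binary and categorical predictors, on which a tree with $s$ leaves makes no errors, where $m\le s\le cmL^4/\epsilon^2$. For every sample from $F$ and every resample of size at most $M$, every Gini candidate with at most $\epsilon ms/10$ leaves has error at least $1/2-\epsilon$ under $F$.

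The usual bootstrap has $M=N$. A candidate has at most $M$ leaves, so the choice $m=\lceil(10N/\epsilon)^{1/2}\rceil$ in (b) then covers all Gini candidates. Taking $\epsilon=0.01$ gives the statements in the abstract.

The failure is one of search. There are at most $(n+2)^{2t}$ labelled trees with at most $t$ leaves on $n$ binary predictors. By Hoeffding's inequality, with probability at least $1-e^{-N\epsilon^2}$ every tree with

$$
t\le\frac{\epsilon^2N}{2\log(n+2)} \tag{3}
$$

leaves has prediction error at most its training error plus $\epsilon$. Take $M=N$ large in (a), with $\epsilon$ fixed. On this event the best fitting tree of the true size has prediction error at most $\epsilon$. Yet all candidates with up to order $N/\log\log N$ leaves have training error at least $1/2-2\epsilon$.

### 3.1 The construction

**Example 1.** *An address with weak hints.*

Take independent uniform variables $J\in\{1,\dots,k\}$, $K\in\{1,\dots,h\}$ and $V\in\{1,\dots,m\}$. Independently, take uniform signs $Y,\beta_1,\dots,\beta_k,\gamma_1,\dots,\gamma_h$. The response is $Y$, and the predictors are

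$$
a_j=\mathbf 1\{J=j\},\qquad
b_j=\begin{cases}Y&J=j\\ \beta_j&J\ne j,\end{cases}\qquad
u_l^\pm=\begin{cases}Y&K=l\\ \pm\gamma_l&K\ne l.\end{cases}
$$

For part (b) only, we add the categorical predictors $c_r=J\cdot\mathbf 1\{V=r\}$, $r=1,\dots,m$. The tree that examines $a_1,a_2,\dots$ until $J$ is known, and then examines $b_J$, has $2k$ leaves and makes no errors.

Addressing functions also underlie the examples of Blanc *et al.* (2021). The *hints* $u_l^\pm$ are weak learners in the sense of Kearns & Mansour (1996): at every observation, exactly $h+1$ of the $2h$ hints equal $Y$. By convexity of (2), for any weights the chosen split at every node therefore has gain at least

$$
\Delta\Bigl(\frac12+\frac1{2h},\ \frac12-\frac1{2h}\Bigr). \tag{4}
$$

A resample can make $a_j$ beat the hints. We will show that bounded integer weights cannot do this often along one path.

Call the $\beta_j$ and $\gamma_l$ *coins*. A path *reads* $\beta_j$ if it splits on $b_j$, and reads $\gamma_l$ if it splits on $u_l^+$ or $u_l^-$. Given the coins, the *main path* is the path of the artificial input having all $a_j=0$, $c_r=0$, $b_j=\beta_j$ and $u_l^\pm=\pm\gamma_l$.

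**Lemma 1.** Consider a tree with $t$ leaves. Suppose that every initial segment of a main path that reads at most $d$ coins contains at most $A$ splits on the $a_j$. Then the error of the tree is at least

$$
\frac12-t2^{-d}-\frac dh-\frac{d+A}{k}-\frac{t}{km}. \tag{5}
$$

The last term is omitted if there are no $c_r$.

*Proof:* Let $\mathbf x^\circ$ have the true values of the $a_j$ and $c_r$, but $b_j=\beta_j$ and $u_l^\pm=\pm\gamma_l$ throughout. It is independent of $(Y,K)$, so the prediction at $\mathbf x^\circ$ differs from $Y$ with probability $1/2$. The true input reaches the same leaf unless the path of $\mathbf x^\circ$ reads $\gamma_K$ or $\beta_J$.

This path reads more than $d$ coins with probability at most $t2^{-d}$. It reads at most $d$ coins, including $\gamma_K$, with probability at most $d/h$.

Suppose that it reads at most $d$ coins, including $\beta_J$. Consider the longest initial segment of the main path that reads at most $d$ coins. This segment is independent of $J$, so it splits on $b_J$ or $a_J$ with probability at most $(d+A)/k$. If it does neither, then $\mathbf x^\circ$ left the main path at a split on some $c_r$ before reading $\beta_J$. A node below such a departure is reached only when $V=r$. If the node splits on $b_j$, it reads $\beta_J$ only when $J=j$. Each of the fewer than $t$ such nodes thus contributes probability at most $1/(km)$. $\diamondsuit$

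### 3.2 Counting the useful splits

**Lemma 2.** For deviance candidates from resamples of size at most $M$, Lemma 1 applies with $A=1+2h^2L(1+L)$.

*Proof:* Write $D$ for the Kullback–Leibler divergence between Bernoulli laws, and put $\bar p=(pP+qQ)/W$. Pinsker's inequality gives

$$
\Delta(p,q)=P\,D(p\|\bar p)+Q\,D(q\|\bar p)\ge\frac{2PQ}{W}(p-q)^2 .
$$

So (4) is at least $\min(P,Q)/h^2$.

Suppose that $a_j$ is chosen, and let $\rho$ be the larger of the two class fractions sent to $a_j=1$. The deviance is increasing in each argument and homogeneous of degree one. Since $P,Q\ge1$ and $W\le M$, the gain of $a_j$ is at most

$$
\rho I(P,Q)\le\rho(1+L)\min(P,Q).
$$

Hence $\rho\ge1/\{h^2(1+L)\}$. Along the main path this split multiplies $PQ$ by at most $e^{-\rho}$. The product $PQ$ never increases, and it lies between $1$ and $M^2$ at every node that is split. The bound follows. $\diamondsuit$

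Under the Gini index, a split can beat the hints while removing very little of either class. We need a different quantity in place of $PQ$.

**Lemma 3.** For Gini candidates from resamples of size at most $M$, with the $c_r$ present and $d\ge1$, Lemma 1 applies with $A=c'dhmL^2$. Here $c'\ge1$ is an absolute constant.

*Proof:* Suppose that $a_j$ is chosen at a node, and let $S$ be the part of the node with $J=j$. We use subscripts for the weights of a subset. Let $\pi_1,\pi_0,\pi$ be the proportions of positive weight in $S$, in its complement and in the node. Since the gain is positive, $\pi_1\ne\pi_0$. We count the splits with $\eta=\pi_1-\pi_0>0$. The others are counted by exchanging the classes.

The Gini gain of a split with sides $S'$ and $S''$ is

$$
\frac{W_{S'}W_{S''}}{W}\Bigl(\frac{P_{S'}}{W_{S'}}-\frac{P_{S''}}{W_{S''}}\Bigr)^2
=\frac{P^2Q^2(p-q)^2}{W\,W_{S'}W_{S''}} .
$$

Thus $a_j$ has gain at most $W\eta^2/4$, while (4) is at least $4W\pi^2(1-\pi)^2/h^2$. Using also that the weights are integers, we get

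$$
\eta\ge\frac{2\min(\pi,1-\pi)}h,\qquad \eta\ge\frac4{M^2}. \tag{6}
$$

Put $\Lambda_\tau(S')=P_{S'}-\tau W_{S'}$ and $\theta=(\pi_0+\pi_1)/2$. The impurity after a split with side $S'$ is at most the sum of squares obtained by fitting $\pi_1$ on $S'$ and $\pi_0$ elsewhere. That sum is a constant minus $2\eta\Lambda_\theta(S')$, and equality holds for $S'=S$. As $S$ is optimal, $\Lambda_\theta(S)\ge\Lambda_\theta(S')$ for every split.

Divide the node into *cells* according to $(J,V)$, and define

$$
\Phi_\tau=\sum_{\text{cells }C}\max\{\Lambda_\tau(C),0\}.
$$

For each $r$, the cells with $V=r$ and $\Lambda_\theta>0$ form one side of a split on $c_r$. Therefore $\Lambda_\theta(S)\ge\Phi_\theta/m$.

Choose the integer $i$ with $2^{-i}\le\eta/4<2^{1-i}$, and a multiple $\tau$ of $2^{-i}$ in $[\theta,\theta+\eta/4]$. Then

$$
\Lambda_\tau(S)=W_S(\pi_1-\tau)\ge\tfrac12\Lambda_\theta(S)\ge\frac{\Phi_\tau}{2m},
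$$

and $\Lambda_\tau(S)>0$. So $\Phi_\tau$ is positive, and removing $S$ multiplies it by at most $1-1/(2m)$. Charge the split to the pair $(i,\tau)$.

Both $\tau$ and $\pi$ lie in $[\pi_0,\pi_1]$. By (6), $2^i<2M^2$ and $\min(\tau,1-\tau)\le(4h+8)2^{-i}$. There are therefore only $O(hL)$ possible pairs.

On a stretch of the main path with no split on a $b_j$ or a hint, each split removes whole cells, so $\Phi_\tau$ cannot increase. Its positive values lie between $2^{-i}$ and $M$. Each pair is therefore charged $O(mL)$ times in the stretch. A binary predictor is split at most once on a path, so a segment reading at most $d$ coins has at most $2d+1$ stretches. Multiplying these counts proves the lemma. $\diamondsuit$

*Proof of Theorem 1:* Take

$$
d=\lceil\log_2(5M/\epsilon)\rceil,\qquad h=\lceil5d/\epsilon\rceil,\qquad k=\lceil5(d+A)/\epsilon\rceil,
$$

with $A$ from Lemma 2 or Lemma 3. Then $d=O(L)$. In (a) we have $k=O(L^4/\epsilon^3)$, and there are $2k+2h$ predictors. In (b) we have $m\le k=O(mL^4/\epsilon^2)$. Every candidate has $t\le M$, and in (b) we assume $t\le\epsilon ms/10=\epsilon mk/5$. Each term subtracted in (5) is thus at most $\epsilon/5$. $\diamondsuit$

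## 4 Bumping with resamples of any size

For the deviance, removing the bound on $M$ changes the answer for every data set.

**Theorem 2.** Take any two-class training sample, any family of splits, and any tree $T$ with $s\ge2$ leaves. There is a resample whose greedy deviance tree, with majority labels, has at most $2s-2$ leaves and correctly classifies every training observation that $T$ does. This holds however ties are broken. The size $M$ of the resample satisfies $\log M\le(2N)^{c(s)}$, where $c(s)$ depends only on $s$.

We may be unable to grow $T$ itself, because one of its splits may be beaten by a competitor whatever positive weights we use. We first replace $T$ by a tree without this defect, and then find weights for that tree.

The *agreement set* of a split $g$ in a set $C$ of observations is $\{i\in C:g(\mathbf x_i)=y_i\}$. Call $g$ *maximal* in $C$ if its agreement set contains both classes and is not properly contained in that of another split. Since $C$ is finite, any agreement set containing both classes lies in that of a maximal split.

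A tree is *admissible* on $C$ if each split is maximal among the observations of $C$ that reach it, and each leaf is pure on $C$.

**Lemma 4.** If a tree with $s$ leaves classifies all of $C$ correctly, then some admissible tree on $C$ has at most $\phi(s)=\max(1,2s-2)$ leaves.

*Proof:* We use induction on $s$. If $C$ is pure, take one leaf. If the root sends all of $C$ to one side, pass to that subtree. Otherwise we can name the sides so that the left contains a positive observation and the right a negative one. Let the two subtrees have $s_1$ and $s_2$ leaves.

One orientation of the root split agrees with all left positives and right negatives. Choose a maximal $g$ that agrees with all of these, and let $C_+$ and $C_-$ be its two sides.

The set $C_+$ contains no right negatives. If it is pure, or contains only left observations, it needs at most $\phi(s_1)$ leaves. Otherwise it contains a right positive and a left negative. The opposite orientation of the root split agrees with all observations of these two kinds. So we can split $C_+$ by a maximal $g'$ that does the same. The positive side of $g'$ is pure, and its negative side contains only left observations. Thus $C_+$ needs at most $\phi(s_1)+1$ leaves. In the same way $C_-$ needs at most $\phi(s_2)+1$.

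If $s_1,s_2\ge2$, the total is at most $2s-2$. If $s_1=1$ there are no left negatives, and if $s_2=1$ there are no right positives. In these cases neither extra split is needed, and the total is at most $\phi(s_1)+\phi(s_2)\le2s-2$. $\diamondsuit$

We will give a positive observation weight $\kappa^{e_i}$ and a negative one weight $v_i$, with $\kappa$ large. The deviance of a set $S$ is then close to $\sigma(S)\log\kappa$, where

$$
\sigma(S)=\Bigl(\max_{i\in S,\ y_i=1}e_i\Bigr)\Bigl(\sum_{i\in S,\ y_i=-1}v_i\Bigr)
$$

and an empty maximum is zero. The two factors can be scaled separately. Call the sum of $\sigma$ over the two sides of a split its *score*.

**Lemma 5.** Consider an admissible tree of depth at most $j$ on at most $N$ observations. There are positive integers $e_i,v_i\le(2N)^{3^j}$ such that, at each internal node, the split of the tree has a strictly smaller score than any split that partitions the node differently.

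*Proof:* For a leaf take all values equal to one. Otherwise let $g$ be the root split, with sides $C_+$ and $C_-$, and choose values on each side by induction. Put

$$
\lambda=\sigma(C_+)+\sigma(C_-)+1 .
$$

Multiply the $e_i$ in $C_+$ by $\lambda$, and the $v_i$ in $C_-$ by $\lambda$. Every score within either side is multiplied by $\lambda$, so the inequalities below the root persist. The score of $g$ becomes $\lambda(\lambda-1)$.

The agreement set of $g$ consists of the positives in $C_+$ and the negatives in $C_-$, and both groups are nonempty. By maximality, a split that separates these two groups gives the same partition as $g$. Any other split places a member of each group on the same side, so its score is at least $\lambda^2$.

If the values were at most $E$, they are now at most $(NE^2+1)E\le2NE^3$. By induction they are at most $(2N)^{(3^j-1)/2}$. $\diamondsuit$

*Proof of Theorem 2:* Let $C$ be the set of observations that $T$ classifies correctly. If $C$ is empty, a resample of one observation suffices. Otherwise, as in the usual reduction to the error-free case, give weight zero to the observations outside $C$.

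Apply Lemmas 4 and 5 to $C$. The admissible tree has depth less than $2s$, so all values are at most $E=(2N)^{9^s}$. Use the weights $\kappa^{e_i}$ and $v_i$.

Suppose that $S\subset C$ contains both classes and has largest exponent $e$. Then $\kappa^e\le P_S\le N\kappa^e$ and $1\le Q_S\le NE$. Its deviance is

$$
Q_S\log(1+P_S/Q_S)+P_S\log(1+Q_S/P_S),
$$

and the second term lies in $[0,Q_S]$. Hence

$$
|I(P_S,Q_S)-\sigma(S)\log\kappa|\le NE\{1+\log(2NE)\}. \tag{7}
$$

If $S$ lacks a class, both terms on the left vanish.

Let $\kappa$ be the least integer whose logarithm exceeds four times the right side of (7). Scores are integers, so the strict inequalities of Lemma 5 also hold for the deviances. The greedy tree therefore partitions $C$ exactly as the admissible tree does, and stops at its pure leaves. Finally $M\le N\kappa^E$, which gives the stated bound. $\diamondsuit$

The strict inequalities survive scaling the weights up and rounding. Hence every sufficiently large resample size contains a successful resample. With such a size, even uniform sampling finds it with probability one as $B\to\infty$. Bumping among trees with at most $2s-2$ leaves then matches or beats the training error of the optimal tree with $s$ leaves.

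Very large resamples cannot be avoided. Take $M=\exp(N^{1/5})$ and $\epsilon=1/10$ in Theorem 1(a). Then $s=O(N^{4/5})$, so $t=2s-2$ satisfies (3) for large $N$. There are therefore samples for which the resample in Theorem 2 must be larger than $\exp(N^{1/5})$.

## 5 Sharpness of the factor of two

**Theorem 3.** For every even $s\ge2$ there is a training sample with binary predictors that is classified perfectly by a tree with $s$ leaves, while every candidate that classifies it perfectly has at least $2s-2$ leaves. This holds for both criteria, for resamples of any size, and however ties are broken.

**Example 2.** *Splits that have better copies.*

Let $s=2k$. For a vector of signs $\alpha=(a_2,\dots,a_k,b_1,\dots,b_k)$, put $f_1=b_1$. For $j\ge2$ put $f_j=b_j$ if $a_j=1$, and $f_j=f_{j-1}$ otherwise. The response is $f_k(\alpha)$, which is computed by a tree with $2k$ leaves. It is nondecreasing in each $b_j$.

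Let $\Omega$ consist of the symbols $A_j^+,A_j^-$ for $2\le j\le k$ and $B_j$ for $1\le j\le k$. They stand for the statements $a_j=1$, $a_j=-1$ and $b_j=1$. Let $[\alpha]\subset\Omega$ be the set of statements true for $\alpha$.

The sample contains every tuple $(\alpha,\omega_1,\dots,\omega_{4k})$, with $\omega_r\subset\Omega$, that satisfies the following conditions.

1. If $f_k(\alpha)=1$, every $\omega_r$ contains $[\alpha]$ and some $\omega_r$ equals $\Omega$.
2. If $f_k(\alpha)=-1$, every $\omega_r$ is contained in $[\alpha]$ and some $\omega_r$ is empty.

The predictors are the coordinates of $\alpha$ and the *copies* $\mathbf 1\{\ell\in\omega_r\}$ of each $\ell\in\Omega$.

Call $\omega\subset\Omega$ *positive* if it contains some $[\alpha]$ with $f_k(\alpha)=1$. Call it *negative* if it is contained in some $[\alpha]$ with $f_k(\alpha)=-1$. The following lemma is proved in the Appendix.

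**Lemma 6.** Suppose that a tree asks questions of the form "is $\ell\in\omega$?", and that no leaf is reached by both a positive and a negative set. Then it has at least $4k-2$ leaves.

*Proof of Theorem 3:* Suppose that a greedy tree splits a node on $a_j$. Take the orientation $g=\pm a_j$ whose positive side has $p\ge q$, and let $\ell$ be the statement $g=1$. Regard each copy of $\ell$ as predicting $1$ when $\ell\in\omega_r$.

Every such copy is correct wherever $g$ is. If $g$ is wrong on an observation of positive weight in the node, some copy is correct there as well. That copy has strictly larger gain, by the monotonicity of (2). So $a_j$ can be chosen only when both children are pure in the resample, and both are then leaves.

Now take a candidate that is perfect on the whole sample. If the two leaves below a split on $a_j$ have the same label, delete the split. Otherwise one orientation of $a_j$ is correct on every training observation in the node, and we can replace it by a copy. We obtain a perfect tree, no larger, that uses only copies and the $b_j$. We may assume that it has fewer than $4k$ leaves, so that it never uses some index $r_0$.

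Given a positive $\omega$, choose $\alpha$ with $[\alpha]\subset\omega$ and $f_k(\alpha)=1$. By monotonicity we may take $b_j=1$ exactly when $B_j\in\omega$. Set $\omega_{r_0}=\Omega$ and all other $\omega_r=\omega$. This is a positive observation, and on it every split of the tree asks whether some $\ell$ lies in $\omega$. Negative sets give negative observations in the same way. Lemma 6 now gives at least $4k-2=2s-2$ leaves. $\diamondsuit$

## 6 Bumping for stepwise regression

Stepwise regression is another procedure that Tibshirani & Knight (1997) propose to bump. Forward selection adds the predictor that most reduces the weighted residual sum of squares, and stops if the fit is exact. It has no analogue of Theorem 2.

**Theorem 4.** For every $N\ge3$ and $\epsilon>0$ there is a regression problem without intercept, having $N$ observations and $N+1$ predictors, in which two predictors fit $y\ne0$ exactly. For every resample, every subset of at most $N-1$ predictors on the forward selection path has residual sum of squares at least $(1-\epsilon)\sum y_i^2$ on the original data, even after refitting.

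*Proof:* Put $n=N-1$ and $\xi_t=(1^t,2^t,\dots,n^t)$ for $0\le t\le n$. Every square submatrix of $[\xi_0,\dots,\xi_n]$ is a generalized Vandermonde matrix with distinct positive nodes, and so is nonsingular. For small $\eta>0$ define

$$
v_0=\sum_{t=1}^n\eta^{t-1}\xi_t,\qquad v_t=v_0+\xi_t\quad(1\le t<n),\qquad v_\pm=\pm2n\xi_0 .
$$

Index the observations by $0,\dots,n$, and let $y=(1,0,\dots,0)$. Each vector $v$ above gives the predictor $(1,\Gamma v)$, where $\Gamma>0$. Then $y$ is the average of the predictors given by $v_+$ and $v_-$.

If $w_0=0$ the procedure stops at once, so assume $w_0>0$. For a nonempty subset of the vectors, let $D_w$ be the squared distance from the origin to their affine hull, using the weights $w_1,\dots,w_n$. Minimizing first with the sum $\mu$ of the coefficients fixed, we find that the residual sum of squares is

$$
\min_\mu\{w_0(1-\mu)^2+\mu^2\Gamma^2D_w\}=\frac{w_0\Gamma^2D_w}{w_0+\Gamma^2D_w}. \tag{8}
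$$

So each step minimizes $D_w$.

Let $n_w$ be the number of positive weights among $w_1,\dots,w_n$. If $n_w=0$ the procedure stops after one step. Otherwise it chooses $v_0$ first, since for small $\eta$ this vector is strictly smallest in absolute value in every coordinate.

Suppose that $v_0,\dots,v_{t-1}$ have been chosen, where $1\le t\le\min(n_w,n-1)$. By the Cauchy–Binet formula, adding $v$ gives

$$
D_w=\frac{\sum_{|S|=t+1}w^S\det[\xi_1,\dots,\xi_{t-1},v-v_0,v_0]_S^2}{\sum_{|S|=t}w^S\det[\xi_1,\dots,\xi_{t-1},v-v_0]_S^2}, \tag{9}
$$

where $S$ is a set of rows and $w^S=\prod_{i\in S}w_i$.

As $\eta\to0$, each determinant in the denominator has a nonzero limit. Each determinant in the numerator has exact order $\eta^t$ if $v=v_t$, and exact order $\eta^{t-1}$ for every other unused $v$. These determinants do not involve $w$. Hence one small $\eta$ makes $v_t$ the unique choice whenever $n_w>t$. If $n_w=t$, this step gives an exact fit and the procedure stops.

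Every nonempty subset of at most $n$ predictors on a path thus has the form $\{v_0,\dots,v_{t-1},v\}$ with $0\le t<n$. Under unit weights each has $D_w>0$, by (9) or because $v\ne0$. There are finitely many such subsets, so (8) exceeds $1-\epsilon$ for all of them when $\Gamma$ is large. $\diamondsuit$

## 7 Some further issues

### 7.1 Scope of the results

The lower bounds are worst-case statements. The distributions in Theorem 1 depend on $M$ and have dependent predictors, so they do not conflict with the gains that bumping shows on particular data. Theorem 2 describes what bumping can reach and is not an efficient algorithm, since its weights are built from the tree that we wish to match.

### 7.2 The Gini index

The proof of Theorem 2 uses the fact that the deviance $I(P,Q)$ is unbounded in $P$ for fixed $Q$. The Gini index is at most $Q$, so that argument does not apply to it. We do not know whether Gini trees from resamples of unbounded size always come within a constant factor of the optimal size. Nor do we know whether the nearly quadratic gap in Theorem 1(b) can be made superpolynomial.

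## Appendix: proof of Lemma 6

The sets that reach a given leaf are closed under union and intersection, and include every set lying between two of them. In particular, two positive sets with a negative intersection reach different leaves.

We show by induction that the positive sets reach at least $2k-1$ leaves. This is clear for $k=1$. For $k>1$, write $A^\pm,B$ for $A_k^\pm,B_k$, and let $\Omega'$ be the remaining symbols. Primed sets and assignments refer to $f_{k-1}$.

The set $\{A^-\}\cup\omega'$ is positive when $\omega'$ is positive, and negative when $\omega'$ is negative. Let $\mathcal R$ be the collection of leaves reached by these sets for positive $\omega'$. By induction, $|\mathcal R|\ge2k-3$.

Fix $\nu=[\alpha'_0]$ with $f_{k-1}(\alpha'_0)=-1$. The sets

$$
\{A^+,B\}\cup[\alpha']\quad(\alpha'\text{ arbitrary}),\qquad \{A^+,A^-,B\}\cup\nu \tag{10}
$$

are positive. Their intersections with any $\{A^-\}\cup\omega'$ lie in $[\alpha']$ and in $\{A^-\}\cup\nu$ respectively. These are negative for $f_k$, as we see by taking $(a_k,b_k)=(1,-1)$ and $(-1,-1)$. So the sets (10) reach leaves outside $\mathcal R$.

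Suppose that positive sets reach only one leaf outside $\mathcal R$. Then the union of the sets (10), which is $\Omega$, reaches that leaf.

Now consider the positive sets

$$
\{A^-,A^+\}\cup\Omega',\qquad \{A^-,B\}\cup\Omega'. \tag{11}
$$

They meet $\{A^+,B\}\cup\nu$ in the negative sets $\{A^+\}\cup\nu$ and $\{B\}\cup\nu$. So each reaches a leaf in $\mathcal R$. Every leaf in $\mathcal R$ is reached by a subset of $\{A^-\}\cup\Omega'$. Hence both sets in (11) reach the same leaf as $\{A^-\}\cup\Omega'$, and so does their union $\Omega$. This leaf is in $\mathcal R$, a contradiction. The positive sets therefore reach at least $|\mathcal R|+2\ge2k-1$ leaves.

Finally, take complements and interchange $A_j^+$ with $A_j^-$ for every $j$. This reverses inclusion and sends $[\alpha]$ to $[\tilde\alpha]$, where $\tilde\alpha$ is $\alpha$ with every $b_j$ negated. It therefore exchanges positive and negative sets. So the negative sets also reach at least $2k-1$ leaves, and there are at least $4k-2$ in all. $\diamondsuit$
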